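\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{The Limiting Spectral Distribution of the\\
Threshold Network Model with Arbitrary Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every weight distribution and every fixed threshold, we prove that the spectral
distribution function of the threshold network model converges uniformly, almost
surely, and that its fluctuations around the mean obey a central limit theorem in the
supremum norm. We identify the limit, find its atoms, support and tails, and evaluate
it exactly along a sequence of points tending to the edge of the spectral gap.
\end{abstract}

\section{Introduction}

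Let $X$ be a real random variable and $\theta$ a real number. Give the vertices
$1,\dots,n$ independent weights $X_1,\dots,X_n$ distributed as $X$, and join $i\ne j$
whenever $X_i+X_j>\theta$. This random graph is the \textit{threshold network model}
$\mathcal G_n(X,\theta)$. Applying the same rule also to $i=j$ gives the model with
self-loops, $\widetilde{\mathcal G}_n(X,\theta)$. We write $F_n(\lambda)$ and
$\widetilde F_n(\lambda)$ for the proportion of adjacency eigenvalues not exceeding
$\lambda$ in the two models.

Ide--Konno--Obata \cite{IKO} described the spectrum of each sample graph: they found
the multiplicities of $-1$ and $0$ and expressed the other eigenvalues as those of a
quotient matrix. They obtained the limit of $F_n$ for discrete weights with finitely
many values on one side of $\theta/2$, where the quotient matrix has bounded size. For
continuous weights symmetric about $\theta/2$ they proved limit theorems for the two
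multiplicities, extending the work of Bose--Sen \cite{BS} on the rank. These
multiplicities account for only half of the spectrum. The other half, and the case of
general weights, were not determined there.

Much has since been learned about individual threshold graphs, including their inertia
\cite{Bapat}, eigenvalue location \cite{JTT}, and the absence of eigenvalues other than
$-1,0$ in $|\lambda+1/2|\le1/\sqrt2$ \cite{Gh}. The asymptotic spectrum of the
anti-regular graph is studied in \cite{ALPS}. See \cite{MMT} for a recent survey. For
random threshold graphs, Diaconis--Holmes--Janson \cite{DHJ} describe the limiting
Laplacian spectrum, and Yu--Alajaji--Gharesifard \cite{YAG} find the Laplacian spectrum
of a P\'olya urn model. We know of no determination of the limiting adjacency spectrum
of $\mathcal G_n(X,\theta)$ for general $X$, or for symmetric continuous $X$.

The purpose of this paper is to treat the whole spectrum with no assumption on $X$ or
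$\theta$. We show that $F_n$ converges uniformly, almost surely, to a mixture of a
fixed one-parameter family of laws, with an explicit mixing variable
(Theorem~\ref{thm:lln}). We also show that $\sqrt n(F_n-\E F_n)$ has a Gaussian limit
in the supremum norm (Theorem~\ref{thm:clt}). The mean can be replaced by the limit
under a bounded variation condition, though not in general. These results contain the
limit theorems of \cite{IKO}, with one variance corrected. We then describe the limit
law and decide when two models have the same one
(Theorems~\ref{thm:shape} and~\ref{thm:edge}).

Several tools come from elsewhere. We count eigenvalues by the classical Pr\"ufer
phase; a $2\times2$ recursion for threshold graphs appears in \cite{Furer}. For almost
additive functions of i.i.d.\ letters, uniform laws of large numbers \cite{SSV} and
scalar central limit theorems \cite{BH,MS} are known, and we borrow the dyadic
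decomposition of Mathieu--Sisto \cite{MS}. Here the law of a letter depends on its
position in a merely measurable way, and we need control at all $\lambda$ at once.
Lemma~\ref{lem:stable} deals with both points. The exact evaluation uses the normal
form of dihedral Artin groups, as in the drift computations of Mairesse--Math\'eus
\cite{MM}. For exact values in the Anderson--Bernoulli model, see \cite{SM}.

Section 2 counts the eigenvalues of a single threshold graph. Section 3 treats
Bernoulli creation sequences, which supply the one-parameter family. The limit theorems
are proved in Section 4, the limit law is described in Section 5, and Section 6 gives
two examples. Throughout, $\|\cdot\|$ is the supremum norm and $C$ denotes absolute
constants.

\section{Spectra of threshold graphs}

For a word $w=w_1\cdots w_n$ in the letters $0,1$, called a \textit{creation
sequence}, put
\[
\widetilde A(w)=(w_{\max(i,j)})_{i,j=1}^n,\qquad
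A(w)=\widetilde A(w)-\operatorname{diag}(w_1,\dots,w_n).
\]
These are the adjacency matrices of the threshold graph with and without self-loops.
Let $N_w(\lambda)$ and $\widetilde N_w(\lambda)$ count the eigenvalues of $A(w)$ and
$\widetilde A(w)$ in $(-\infty,\lambda]$. Both vanish for the empty word.

\begin{lemma}\label{lem:add}
For all words $v,w$ we have $\|N_{vw}-N_v-N_w\|\le1$. Changing one letter of $w$
changes $N_w$ by at most $1$ in norm. The same holds for $\widetilde N$.
\end{lemma}

\begin{proof}
The difference $A(vw)-A(v)\oplus A(w)$ has the form $ab^T+ba^T$. So does any symmetric
perturbation confined to one row and the corresponding column. Such a matrix has at
most one positive and one negative eigenvalue, so the min-max principle applies. The
argument for $\widetilde A$ is identical.
\end{proof}

Suppose $w$ has $k$ ones, $l$ zeros and $r$ occurrences of the factor $01$. Let $B(w)$
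be the $k\times l$ matrix with rows indexed by $\{i:w_i=1\}$, columns indexed by
$\{j:w_j=0\}$, and entries $1_{\{j<i\}}$. For $t\ge0$ let
$f_0,f_1:\mathbb R\to\mathbb R$ be the time-$t$ maps of the equations
$\dot\varphi=\cos^2\varphi$ and $\dot\varphi=\sin^2\varphi$, respectively. They are
increasing and commute with translation by $\pi$. Set
\[
f_w=f_{w_n}\circ\dots\circ f_{w_1},\qquad \varphi_w(t)=f_w(0),\qquad
\Lambda(x)=\frac{-1+\sqrt{1+4x^2}}2 .
\]

\begin{theorem}\label{thm:phase}
The matrix $B(w)$ has $r$ non-zero singular values $z_1,\dots,z_r$. They are distinct
and greater than $1/2$, and the number of them exceeding $x>0$ is
\begin{equation}\label{eq:Z}
Z_w(x)=\#\{j\ge0:\ (j+\tfrac12)\pi<\varphi_w(1/x)\}.
\end{equation}
The function $N_w$ differs by at most $1$ from the counting function of the list
\[
-1\ (k-r\text{ times}),\qquad 0\ (l-r\text{ times}),\qquad
\Lambda(z_j),\ -1-\Lambda(z_j)\quad(1\le j\le r).
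\]
The same holds for $\widetilde N_w$ and the list $0$ ($n-2r$ times),
$\pm z_1,\dots,\pm z_r$.
\end{theorem}

\begin{proof}
Write $B=B(w)$. Rows belonging to one run of ones coincide, and an initial run of ones
gives zero rows. Hence $B$ has rank at most $r$. The rows and columns of the factors
$01$ form the submatrix $T_r=(1_{\{j\le i\}})_{i,j\le r}$. Its inverse is the first
difference matrix, so its singular values are
\begin{equation}\label{eq:T}
\Bigl(2\sin\frac{(2j-1)\pi}{4r+2}\Bigr)^{-1}>\frac12,\qquad 1\le j\le r.
\end{equation}
By interlacing, $B$ has rank $r$ and all $z_j>1/2$.

Let $t=1/x$. Given a solution of $Bv=xu$, $B^Tu=xv$, put $a_m=t\sum_{j\le m}v_j$ and
$b_m=t\sum_{i>m}u_i$. Then $a_0=b_n=0$ and
\begin{equation}\label{eq:rec}
(a_m,b_m)=
\begin{cases}
(a_{m-1}+tb_{m-1},\ b_{m-1}),& w_m=0,\\
(a_{m-1},\ b_{m-1}-ta_{m-1}),& w_m=1.
\end{cases}
\end{equation}
Conversely, a solution of \eqref{eq:rec} with $a_0=b_n=0$ gives back $u_i=a_i$ and
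$v_j=b_j$. Such a solution is determined by $b_0$, so the $z_j$ are distinct. If
$(a,b)$ has direction $(\sin\varphi,\cos\varphi)$, the two maps in \eqref{eq:rec} act
on $\varphi$ as $f_0$ and $f_1$. Thus $1/t$ is a singular value exactly when
$\varphi_w(t)\in\pi/2+\pi\mathbb Z$. The function $\varphi_w$ is continuous and
non-decreasing with $\varphi_w(0)=0$. It takes each of these values at most once,
because there are finitely many singular values. This proves \eqref{eq:Z}.

Finally, list the positions of the ones first. After subtraction of the all-ones block
on these positions, which has rank at most one, $A(w)$ and $\widetilde A(w)$ become
\[
\begin{bmatrix}-I&B\\B^T&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&B\\B^T&0\end{bmatrix}.
\]
The singular value decomposition of $B$ shows that their spectra are the two lists.
\end{proof}

\noindent{\bfseries Remark}\enspace
The distinctness of the $z_j$ and the bound $z_j>1/2$ are counterparts of the known
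simplicity and gap results \cite{JTT,Gh}.

\section{Spectra for Bernoulli creation sequences}

In this section the $n$ letters of $w$ are independent and equal $1$ with probability
$p\in[0,1]$. By Lemma~\ref{lem:add}, both $1+\E N_w(\lambda)$ and $1-\E N_w(\lambda)$
are subadditive in $n$. Fekete's lemma gives a function $\Phi_p$ such that
\begin{equation}\label{eq:fekete}
\|\E N_w-n\Phi_p\|\le1\qquad(n\ge0).
\end{equation}
As a uniform limit of polynomials in $p$, the map $p\mapsto\Phi_p$ is continuous in
norm. We define $\widetilde\Phi_p$ in the same way.

Theorem~\ref{thm:phase} gives $|n-N_w(\Lambda(x))-Z_w(x)|\le1$. Hence the rotation
number
\begin{equation}\label{eq:kappa}
\kappa_p(x)=\lim_{n\to\infty}\frac{\E\varphi_w(1/x)}{\pi n},\qquad x>0,
\end{equation}
exists, and $|\E Z_w(x)-n\kappa_p(x)|\le2$. The jumps of $Z_w$ have size one, so those
of $\kappa_p$ are at most $5/n$ for every $n$. Thus $\kappa_p$ is continuous. It is
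non-increasing, tends to $0$ at infinity, and equals $\lim\E r/n=p(1-p)$ on $(0,1/2]$.
Reversing and complementing $w$ transposes $B(w)$ up to the order of rows and columns,
so $\kappa_p=\kappa_{1-p}$.

Let $\tau_p$ be the non-atomic measure on $[1/2,\infty)$ with
$\tau_p((x,\infty))=\kappa_p(x)$. By Theorem~\ref{thm:phase}, $\Phi_p$ and
$\widetilde\Phi_p$ are the distribution functions of
\begin{align}
\nu_p&=p^2\delta_{-1}+(1-p)^2\delta_0
 +\int\bigl(\delta_{\Lambda(x)}+\delta_{-1-\Lambda(x)}\bigr)\,\tau_p(dx),
 \label{eq:nu}\\
\widetilde\nu_p&=\bigl(1-2p(1-p)\bigr)\delta_0
 +\int(\delta_x+\delta_{-x})\,\tau_p(dx).\label{eq:nut}
\end{align}

We now evaluate $\kappa_p$ at infinitely many points. For an integer $q\ge3$ and
$y\in[0,1/4]$, let $d_q(y)$ be the unique $d\in[0,1/q)$ with
\begin{equation}\label{eq:d}
d(1-d)^{q-1}=y^{q/2}.
\end{equation}
It exists because the left side increases on $[0,1/q]$ to its maximum over $[0,1]$,
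which exceeds its value $2^{-q}$ at $d=1/2$.

\begin{theorem}\label{thm:exact}
Let $q\ge3$, and assume that $q$ is even or that $p=1/2$. With $d=d_q(p(1-p))$,
\[
\kappa_p\Bigl(\frac1{2\cos(\pi/q)}\Bigr)=\frac{p(1-p)-d(1-d)}{1-2d}.
\]
\end{theorem}

\begin{proof}
We may assume $0<p<1$. Fix $t=2\cos(\pi/q)$.

\textit{Step 1: alternating words.}
Let $S(\varphi)=\varphi+\pi/2$. Conjugation by $S$ interchanges $f_0$ and $f_1$. The
map $g=S^{-1}f_0$ is the action on angles of $(a,b)\mapsto(-b,a+tb)$. This linear map
has eigenvalues $e^{\pm i\pi/q}$, so its $q$th power is $-I$. Its $j$th power sends
$(0,1)$ to
\[
\frac1{\sin(\pi/q)}\Bigl(-\sin\frac{j\pi}q,\ \sin\frac{(j+1)\pi}q\Bigr).
\]
Since $|g(\varphi)-\varphi|\le\pi/2$, induction gives $g^j(0)\in[-\pi/2,0]$ for
$0\le j<q$, and $g^{q-1}(0)=-\pi/2$. Also $g(\pi/2)=0$. Therefore
\begin{equation}\label{eq:g}
g^q=S^{-2},\qquad Sg^j([0,\pi/2])\subset[0,\pi/2]\quad(1\le j<q).
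\end{equation}
An alternating word of length $j$ acts as $S^{e+j-1}(Sg^j)S^{-e}$, where $e$ is any
integer with the parity of its first letter. For $j=q$ this is $S^{q-2}$.

Call the maximal alternating factors of a word its \textit{segments}. If $v$ has $m$
segments, of lengths $j_1,\dots,j_m$, then
\[
f_v=S^{v_1+|v|-m}(Sg^{j_m})\cdots(Sg^{j_1})S^{-v_1}.
\]
If all $j_i<q$, we conclude from \eqref{eq:g} that
\begin{equation}\label{eq:reduced}
f_v(\varphi)-\varphi=\tfrac\pi2(|v|-m)+O(1)
\end{equation}
at $\varphi=v_1\pi/2$. By monotonicity and periodicity, this holds uniformly in
$\varphi$ and $v$.

\textit{Step 2: reduction.}
Start with the empty word $v$ and append the letters of $w$ one at a time. Whenever the
last segment reaches length $q$, delete it and, if $q$ is odd, complement all remaining
letters. A letter \textit{opens} a segment if $v$ was empty or ended with that letter.
Let $O_n$ and $D_n$ count the openings and deletions in $n$ steps. By Step 1,
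$f_w=f_vS^{(q-2)D_n}$. The word $v$ has length $n-qD_n$ and has $O_n-D_n$ segments, all
shorter than $q$. So \eqref{eq:reduced} gives
\begin{equation}\label{eq:OD}
\varphi_w(t)=\tfrac\pi2(n-O_n-D_n)+O(1).
\end{equation}

\textit{Step 3: deletions.}
Put $p_1=p$ and $p_0=1-p$. For an infinite Bernoulli input, let $\alpha_s$ be the
probability that the first letter is $s$ and its segment is eventually deleted. Let
$\alpha_s^{(j)}$ be the probability that, in addition, at most $j$ segments are present
at any time before this deletion. Then $\alpha_s^{(0)}=0$ and
$\alpha_s^{(j)}\uparrow\alpha_s$. The fate of a newly opened segment does not depend on
the segments preceding it.

Let $q$ be even, and suppose the last segment ends with $s$. The next letter extends it
with probability $p_{1-s}$. Otherwise it opens a new segment, whose deletion restores
the present situation. By the strong Markov property, the segment is eventually
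extended, with at most $j$ later segments present at any time meanwhile, with
probability $p_{1-s}/(1-\alpha_s^{(j)})$. Deletion requires $q-1$ extensions, whence
\[
\alpha_s^{(j+1)}=(p(1-p))^{q/2}\,(1-\alpha_s^{(j)})^{-q/2}\,
(1-\alpha_{1-s}^{(j)})^{1-q/2}.
\]
Thus both $\alpha_s^{(j)}$ equal the $j$th iterate at $0$ of the increasing map
$a\mapsto(p(1-p))^{q/2}(1-a)^{1-q}$. If $p=1/2$ and $q$ is arbitrary, a letter appended
to a non-empty word extends or opens with probability $1/2$ each, regardless of
complementations, and we get the same iteration. The iterates increase to the least
fixed point, so $\alpha_0=\alpha_1=d$.

The word $v$ returns to the empty state with probability $2d<1$, so the expected number
of times at which it is empty is finite. At any other time, given the past, the next
letter opens a segment that is later deleted with probability $d$. If deletion within
$T$ steps is required, this probability tends to $d$ as $T\to\infty$, uniformly in the
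past. Hence $\E D_n/n\to d$.

\textit{Step 4: openings.}
We claim that
\begin{equation}\label{eq:O}
\frac{\E O_n}n\to\frac12+\frac{(2p-1)^2}{2(1-2d)}.
\end{equation}
This is clear for $p=1/2$, so let $q$ be even. Put $\eta_i=1,-1,0$ according as $v$
ends with $1$, ends with $0$, or is empty after step $i$. If step $i$ involves no
deletion, $\eta_i=2w_i-1$. Suppose it deletes a segment opened at step $j+1$, with
$\eta_j\ne0$. Then $\eta_i=\eta_j$, and $2w_i-1=-\eta_j$ because $q$ is even. So
$\eta_i=2w_i-1+2\eta_j$ in this case. By Step 3, the sum $H_n=\sum_{i\le n}\E\eta_i$
therefore satisfies
\[
H_n=(2p-1)n+2dH_n+o(n).
\]
When $\eta_i\ne0$, the next letter opens a segment with conditional probability
$(1+(2p-1)\eta_i)/2$. This proves \eqref{eq:O}.

By \eqref{eq:kappa}, \eqref{eq:OD} and \eqref{eq:O},
\[
\kappa_p(1/t)=\frac14\Bigl(1-2d-\frac{(2p-1)^2}{1-2d}\Bigr)
=\frac{p(1-p)-d(1-d)}{1-2d}.\qedhere
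\]
\end{proof}

\section{Limit theorems}

From now on $X$ and $\theta$ are arbitrary. Put $R=|X-\theta/2|$ and
$\sigma=1_{\{X>\theta/2\}}$, and define
\begin{equation}\label{eq:P}
P=\begin{cases}
\sigma,&\text{if $R$ falls on an atom of its law},\\
\E[\sigma\mid R],&\text{otherwise},
\end{cases}
\qquad W=P(1-P).
\end{equation}
Note that $\E P=\Prob(X>\theta/2)$. If $X$ has a density $\rho$, then
\[
P=\frac{\rho(\theta/2+R)}{\rho(\theta/2+R)+\rho(\theta/2-R)}.
\]
The limit laws will be the mixtures
\[
\mu=\E\,\nu_P,\qquad\widetilde\mu=\E\,\widetilde\nu_P,
\]
with distribution functions $F=\E\Phi_P$ and $\widetilde F=\E\widetilde\Phi_P$.

To obtain a creation sequence we order the vertices by $R_i$, a device familiar from
the symmetric case; compare \cite{BS,DHJ,RS}. Let $H$ be the distribution function of
$R$. Off the atoms put $U=H(R)$. For an atom $y$, divide $(H(y-),H(y))$ into a left
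part of length $\Prob(R=y,\sigma=1)$ and a right part of length $\Prob(R=y,\sigma=0)$.
When $R=y$, draw $U$ uniformly from the part corresponding to $\sigma$. Then $U$ is
uniform on $[0,1)$, $R$ is a.s.\ a non-decreasing function of $U$, and
\[
\E[\sigma\mid U]=P=h(U)
\]
for a Borel function $h:[0,1)\to[0,1]$. We call $h$ the \textit{profile}.

Carry out this construction independently for each vertex. Almost surely, $U_i<U_j$
implies either $R_i<R_j$, or $R_i=R_j$ and $\sigma_i\ge\sigma_j$. In both cases
$X_i+X_j>\theta$ if and only if $\sigma_j=1$. Also $2X_i>\theta$ if and only if
$\sigma_i=1$. So, up to relabelling, the two adjacency matrices are $A(w)$ and
$\widetilde A(w)$, where $w$ lists the $\sigma_i$ in increasing order of $U_i$.

We realize all profiles on one space. Take $n$ independent uniform points $(U_i,Y_i)$
in the unit square and give them the letters $1_{\{Y_i<h(U_i)\}}$. Write $N^h$ for the
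counting function of the resulting word and $\xi^h_n=N^h-\E N^h$. Constant profiles
give the words of Section 3. For a half-open dyadic interval $I$, let $n_I$ be the
number of $U_i$ in $I$ and $N^h_I$ the counting function of the corresponding subword.
If $I',I''$ are the halves of $I$, put
\[
\Delta^h_I=N^h_I-N^h_{I'}-N^h_{I''}.
\]
By Lemma~\ref{lem:add}, $\|\Delta^h_I\|\le1$. The total variation of $\Delta_I^h$ is at
most $2n_I$. All these functions lie in the separable Banach space $\mathbb B$ obtained
as the closed linear span of the countably many $N_w$ under $\|\cdot\|$.

\begin{lemma}\label{lem:max}
Let $g_1,\dots,g_K$ be random step functions in $\mathbb B$. Suppose that
$\|g_j\|\le b_j$ and that $g_j$ has total variation at most $v_j$, where $b_j,v_j$ may
be random. If the $g_j$ are independent, then
\begin{equation}\label{eq:max}
\E\Bigl\|\sum_j(g_j-\E g_j)\Bigr\|
\le C\Bigl(\E\sum_jb_j^2\cdot\E\sum_jb_jv_j\Bigr)^{1/4}.
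\end{equation}
Suppose instead that $K\ge2$ is a power of two and that $(g_j,b_j,v_j)$ is a function
of the set of sample points with $U_i\in[(j-1)/K,j/K)$. Then \eqref{eq:max} holds with
$\E$ replaced on the right by $\E^*$, the expectation for a sample of Poisson$(n)$
size.
\end{lemma}

\begin{proof}
By symmetrization, the left side is at most $2\E\|\sum_j\epsilon_jg_j\|$, with
independent fair signs $\epsilon_j$. We use Dudley's inequality
\cite[Chapter 13]{BLM}: if a finite set $T\subset\mathbb R^K$ contains $0$ and can be
covered by $\mathcal N(\delta)$ Euclidean balls of radius $\delta$, then
\[
\E\max_{y\in T}\Bigl|\sum_j\epsilon_jy_j\Bigr|
\le C\int_0^{\operatorname{diam}T}\sqrt{\log\mathcal N(\delta)}\,d\delta.
\]
Condition on everything but the signs and take
$T=\{(g_j(\lambda))_j:\lambda\in\mathbb R\}$. It contains $0$, since elements of
$\mathbb B$ vanish at $-\infty$. Put $\beta^2=\sum b_j^2$ and $\gamma=\sum b_jv_j$. Let
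$M(\lambda)\in[0,\gamma]$ be the sum over $j$ of $b_j$ times the variation of $g_j$ on
$(-\infty,\lambda]$. Then
\[
\sum_j(g_j(\lambda)-g_j(\lambda'))^2\le2|M(\lambda)-M(\lambda')|,
\]
so we may take $\mathcal N(\delta)\le1+2\gamma/\delta^2$. As
$\operatorname{diam}T\le2\beta$ and $\log(1+y)\le\sqrt y$, the integral is at most
$C(\beta^2\gamma)^{1/4}$. H\"older's inequality gives \eqref{eq:max}.

For the second assertion, let $G$ be the sum of the $g_j$ belonging to one half of
$[0,1)$. Consider the sample points over this half. At a configuration of $m$ points,
their law has density
\[
\frac{\Prob(\mathrm{Poisson}(n/2)=n-m)}{\Prob(\mathrm{Poisson}(n)=n)}\le C
\]
with respect to their law in the Poisson sample, by Stirling's formula. Hence
\[
\E\|G-\E G\|\le2\E\|G-\E^*G\|\le C\,\E^*\|G-\E^*G\|.
\]
In the Poisson sample the $g_j$ are independent. Apply the first assertion and add the
two halves.
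\end{proof}

The next estimate lets us replace an arbitrary profile by a step function on the scale
of the fluctuations.

\begin{lemma}\label{lem:stable}
For any profiles $h,h'$ with $\varepsilon=\int_0^1|h-h'|$,
\[
\E\|\xi^h_n-\xi^{h'}_n\|\le C\bigl(n^{1/4}+\varepsilon^{1/6}n^{1/2}\bigr).
\]
\end{lemma}

\begin{proof}
For a power of two $K\ge2$ we have
\[
N^h=\sum_{|I|=1/K}N^h_I+\sum_{|I|>1/K}\Delta^h_I .
\]
By Lemma~\ref{lem:max}, the centred sum of the $\Delta^h_I$ with $|I|=1/J$ has expected
norm at most $C(nJ)^{1/4}$; for $J=1$ this is trivial. Summing over
$J=1,2,4,\dots,K/2$ gives $C(nK)^{1/4}$. The same holds for $h'$.

For $|I|=1/K$, let $b_I$ count the points over $I$ whose letters differ under $h$ and
$h'$. The function $N^h_I-N^{h'}_I$ has norm at most $b_I$ by Lemma~\ref{lem:add}, and
variation at most $2n_I$. In the Poisson sample $b_I$ and $n_I-b_I$ are independent
Poisson variables, so
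\[
\E^*\sum_Ib_I^2\le\E^*\sum_Ib_In_I=n\varepsilon(1+n/K).
\]
Another use of Lemma~\ref{lem:max} yields
\[
\E\|\xi^h_n-\xi^{h'}_n\|\le C(nK)^{1/4}+C\sqrt{n\varepsilon(1+n/K)}.
\]
Take for $K$ the least power of two that is at least $\max(2,n\varepsilon^{2/3})$.
\end{proof}

\begin{theorem}\label{thm:lln}
For every $X$ and $\theta$,
\[
\lim_{n\to\infty}\|F_n-F\|=0\quad\text{a.s.}
\]
Moreover, with an absolute constant $C$, for all $n$ and $y\ge0$,
\begin{equation}\label{eq:conc}
\Prob\bigl(\sqrt n\,\|F_n-\E F_n\|>C+y\bigr)\le e^{-2y^2}.
\end{equation}
The same statements hold for $\widetilde F_n$ and $\widetilde F$.
\end{theorem}

\begin{proof}
Taking $h'=0$ in Lemma~\ref{lem:stable} gives $\E\|\xi_n^h\|\le C\sqrt n$. Changing one
weight affects one row and column of the adjacency matrix, and so changes
$n\|F_n-\E F_n\|$ by at most $1$. By McDiarmid's inequality \cite[Chapter 6]{BLM}, a
function of $n$ independent variables with this property exceeds its mean by
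$y\sqrt n$ with probability at most $e^{-2y^2}$. This proves \eqref{eq:conc}, and the
Borel--Cantelli lemma gives $\|F_n-\E F_n\|\to0$ a.s.

Let $h'$ be constant on each dyadic interval of length $1/K$. Given the numbers $n_I$,
its $K$ subwords are independent Bernoulli words. Lemma~\ref{lem:add} and
\eqref{eq:fekete} give $\|\E N^{h'}-n\int_0^1\Phi_{h'(u)}du\|\le2K$. Using
Lemma~\ref{lem:add} once more,
\[
\|\E F_n-F\|\le\int_0^1|h-h'|+\frac{2K}n+\int_0^1\|\Phi_{h(u)}-\Phi_{h'(u)}\|\,du .
\]
Let $n\to\infty$, and then let $h'\to h$ in $L^1$. The right side tends to zero by the
continuity of $p\mapsto\Phi_p$.

All the arguments of this section apply without change to $\widetilde N$, with
$\mathbb B$ defined from the $\widetilde N_w$.
\end{proof}

\begin{theorem}\label{thm:clt}
For every $X$ and $\theta$, the sequence $\sqrt n(F_n-\E F_n)$ converges in
distribution in $(\mathbb B,\|\cdot\|)$ to a centred Gaussian element $\Gamma$. For
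each continuous linear functional $\ell$ on $\mathbb B$,
\begin{equation}\label{eq:var}
\Var\ell(\Gamma)=\E\,c_P(\ell)+\Var\ell(\Phi_P),\qquad
c_p(\ell)=\lim_{L\to\infty}\frac{\Var\ell(N_w)}L,
\end{equation}
where $w$ is a Bernoulli$(p)$ word of length $L$. If, in addition, $\arcsin\sqrt h$ has
finite total variation $V$, then
\begin{equation}\label{eq:bias}
\|\E F_n-F\|\le n^{-1}+C\,V^{2/3}n^{-2/3},
\end{equation}
and so $\sqrt n(F_n-F)$ has the same limit. The corresponding statements hold for the
model with self-loops.
\end{theorem}

\begin{proof}
\textit{Step 1: a constant profile $p$.}
Cut the word into $K=\lceil n/L\rceil$ blocks, all of length $L$ except possibly the
last. Merge neighbouring blocks in pairs, leaving one unpaired if necessary, and repeat
until one word remains. Round $i$ has at most $2^{1-i}K$ mergers. Their defects
$N_{vw}-N_v-N_w$ are independent, have norm at most $1$, and have variations adding up
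to at most $2n$. By Lemma~\ref{lem:max}, the centred defects of all rounds together
have expected norm at most $C(nK)^{1/4}$. So the centred sum $S_{n,L}$ of the counting
functions of the full blocks satisfies
\[
\limsup_{n\to\infty}n^{-1/2}\,\E\|\xi_n^p-S_{n,L}\|\le CL^{-1/4}.
\]
The summands of $S_{n,L}$ are i.i.d.\ and take finitely many values. By the
finite-dimensional central limit theorem and the boundedness of second moments,
$n^{-1/2}S_{n,L}$ converges in the Wasserstein distance $\mathcal W_1$ to a centred
Gaussian $\Gamma_{p,L}$, with $\Var\ell(\Gamma_{p,L})=\Var\ell(N_w)/L$. The laws of
$n^{-1/2}\xi_n^p$ are therefore Cauchy for the complete metric $\mathcal W_1$. Their
limit $\Gamma_p$ satisfies $\mathcal W_1(\Gamma_p,\Gamma_{p,L})\le CL^{-1/4}$, so it is
centred Gaussian.

The standard deviation of a centred normal variable is proportional to its first
absolute moment. Hence the standard deviation of $\ell(\Gamma_{p,L})$ converges to that
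of $\ell(\Gamma_p)$, uniformly in $p$. It follows that $c_p(\ell)$ exists, equals
$\Var\ell(\Gamma_p)$, and is continuous in $p$.

\textit{Step 2: a step profile.}
Let $h=p_I$ on each dyadic interval $I$ of length $1/K$. By Lemma~\ref{lem:add} and
\eqref{eq:fekete},
\[
\xi^h_n=\sum_I\bigl(N^h_I-\E[N^h_I\mid n_I]\bigr)
+\sum_I\Bigl(n_I-\frac nK\Bigr)\Phi_{p_I}+O(K).
\]
Given the counts, the terms of the first sum are independent, and $n_I/n\to1/K$ in
probability. By Step 1, the conditional law of this sum divided by $\sqrt n$ converges
in probability to the law of $K^{-1/2}\sum_I\Gamma_{p_I}$, with independent terms. The
second sum is a function of the counts and obeys the multinomial central limit theorem.
The two sums thus converge jointly to independent Gaussian elements, whose variances
are the two terms of \eqref{eq:var}.

\textit{Step 3: a general profile.}
Choose dyadic step profiles $h_j\to h$ in $L^1$. The bounded Lipschitz metric on laws
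on $\mathbb B$ is complete and is dominated by the expected distance in any coupling.
By Lemma~\ref{lem:stable} and Step 2, the laws of $n^{-1/2}\xi^h_n$ are Cauchy in this
metric, and their limit is the limit as $j\to\infty$ of the Gaussian laws belonging to
$h_j$. It is therefore centred Gaussian, and the variances converge. Formula
\eqref{eq:var} follows from the continuity of $c_p(\ell)$ and $\Phi_p$ in $p$.

\textit{Step 4: the mean.}
We have $\Delta_I^h=0$ when $n_I\le1$, and $\sum_I\Prob(n_I\ge2)<\infty$. So $\E N^h$
is the sum of $n$ expected one-letter counting functions and the absolutely convergent
series $\sum_I\E\Delta^h_I$. Subtract the same expansion for the constant profile
$h(u)$, averaged over $u\in[0,1)$. The one-letter terms cancel. For a constant profile
$p$, the mean $\E\Delta_I^p$ depends on $I$ only through $|I|$, so
\[
\sum_{|I|=1/J}\int_0^1\E\Delta_I^{h(u)}\,du
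=\sum_{|I|=1/J}J\int_I\E\Delta_I^{h(u)}\,du .
\]
Together with \eqref{eq:fekete}, this gives
\begin{equation}\label{eq:sumI}
\|\E N^h-nF\|\le1+\sum_I\sup_{u\in I}\|\E\Delta^h_I-\E\Delta_I^{h(u)}\|.
\end{equation}
Let $\omega_I$ be the oscillation of $\arcsin\sqrt h$ on $I$. The Bernoulli laws with
parameters $\sin^2a$ and $\sin^2b$, where $a,b\in[0,\pi/2]$, have Hellinger affinity
$\cos(a-b)$. Affinities multiply under products, and two laws with affinity $\alpha$
are within total variation distance $\sqrt{1-\alpha^2}$. Given the $U_i$, the laws of
the two subwords over $I$ in \eqref{eq:sumI} are thus within distance
$\sqrt{n_I}\,\omega_I$. The intervals of length $1/J$ contribute at most
\[
2\sum_{|I|=1/J}\min\bigl(1,\omega_I\sqrt{n/J}\bigr)\le2\min\bigl(J,V\sqrt{n/J}\bigr).
\]
The sum over $J=1,2,4,\dots$ is at most $C(V^2n)^{1/3}$, which proves \eqref{eq:bias}.
\end{proof}

\noindent{\bfseries Remark}\enspace
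We have $V<\infty$ whenever $h$ consists of finitely many monotone pieces. This covers
the settings of Theorems 3 and 4 of \cite{IKO}. Some condition is needed for centring
at $F$. Take $\theta=0$ and $\Prob(X=j)=\Prob(X=-j)$ proportional to $j^{-3/2}$,
$j\ge1$. Then $W=0$, so $F(0)=1$. For each $j\le n^{2/3}$, both $j$ and $-j$ are
sampled with probability bounded away from zero, and each such pair produces a factor
$10$. By Theorem~\ref{thm:phase}, $1-\E F_n(0)$ is at least of order $n^{-1/3}$.

\bigskip

Let $C_n(-1)$ and $C_n(0)$ be the multiplicities of $-1$ and $0$ in
$\mathcal G_n(X,\theta)$, and $\widetilde C_n(0)$ that of $0$ in
$\widetilde{\mathcal G}_n(X,\theta)$.

\begin{corollary}\label{cor:mult}
For every $X$ and $\theta$, each multiplicity $M_n$ below is such that $M_n/n$
converges a.s.\ and $(M_n-\E M_n)/\sqrt n$ converges in law to a centred normal
variable:
\[
\begin{array}{c|c|c}
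M_n&\lim M_n/n&\text{limiting variance}\\ \hline
C_n(-1)&\E[P^2]&\E[P^2(1-P)(1+3P)]+\Var(P^2)\\
C_n(0)&\E[(1-P)^2]&\E[P(1-P)^2(4-3P)]+\Var((1-P)^2)\\
\widetilde C_n(0)&1-2\E W&4\E[W(1-3W)]+4\Var W
\end{array}
\]
\end{corollary}

\begin{proof}
The jump at a given point is a continuous linear functional, so
Theorems~\ref{thm:lln} and~\ref{thm:clt} apply. By Theorem~\ref{thm:phase}, up to
bounded errors the three multiplicities are the number of factors $11$, the number of
factors $00$, and $n-2r$. In a Bernoulli word the first has asymptotic variance
$p^2-p^4+2(p^3-p^4)$ per letter, and the second follows by symmetry. For $r$ the value
is $y-3y^2$ with $y=p(1-p)$. Substitute these in \eqref{eq:var}.
\end{proof}

\section{Shape of the limit distribution}

Put $\kappa=\E\kappa_P$. By \eqref{eq:nu} and \eqref{eq:nut}, the only possible atoms
of $\mu$ and $\widetilde\mu$ are those in Corollary~\ref{cor:mult}. Their continuous
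parts have mass $2\E W$ and are symmetric about $-1/2$ and $0$, respectively, and
\[
\mu((\lambda,\infty))=\kappa\bigl(\sqrt{\lambda(\lambda+1)}\bigr),\qquad
\widetilde\mu((\lambda,\infty))=\kappa(\lambda),\qquad\lambda>0 .
\]

\begin{theorem}\label{thm:shape}
\begin{enumerate}
\item[\upshape(1)] If the non-atomic parts of the laws of $X$ and $\theta-X$ are
mutually singular, in particular if $X$ is discrete, then $W=0$ a.s.\ and
\[
\mu=\Prob(X>\theta/2)\,\delta_{-1}+\Prob(X\le\theta/2)\,\delta_0,\qquad
\widetilde\mu=\delta_0 .
\]
\item[\upshape(2)] In every other case $\E W>0$ and
\[
\operatorname{supp}\mu=\{-1,0\}\cup\{|\lambda+\tfrac12|\ge\tfrac1{\sqrt2}\},\qquad
\operatorname{supp}\widetilde\mu=\{0\}\cup\{|\lambda|\ge\tfrac12\}.
\]
\item[\upshape(3)] For all $X$, $\theta$ and $x>0$,
\[
\Bigl|\kappa(x)-\frac{\E\sqrt W}{\pi x}\Bigr|\le\frac1{2\pi x^2}.
\]
If $X$ has a density $\rho$, then
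$\E\sqrt W=\frac12\int_{\mathbb R}\sqrt{\rho(y)\rho(\theta-y)}\,dy$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $m_s$ be the non-atomic part of $\Prob(R\in\cdot\,,\sigma=s)$. Off the atoms,
$P$ is the density $dm_1/d(m_0+m_1)$ evaluated at $R$. So $W=0$ a.s.\ if and only if
$m_0\perp m_1$, which is equivalent to the stated condition. Finally,
$\nu_1=\delta_{-1}$ and $\nu_0=\widetilde\nu_0=\widetilde\nu_1=\delta_0$.

(2) It suffices to show $\kappa_p(x)>\kappa_p(x')$ for $0<p<1$ and $1/2\le x<x'$. For
$v=(01)^r$ we have $B(v)=T_r$. By \eqref{eq:T} and Theorem~\ref{thm:phase}, we can fix
$r$ so that $A(v)$ has at least five eigenvalues in $(\Lambda(x),\Lambda(x')]$. Divide
a Bernoulli word $w$ into blocks of length $2r$ and a remainder, and suppose that $M$
blocks equal $v$. Isolating them takes at most $2M$ cuts. By Lemma~\ref{lem:add}, each
cut changes the number of eigenvalues in an interval by at most two. So $A(w)$ has at
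least $5M-4M=M$ eigenvalues in this interval, and $\E M/n$ has a positive limit.

(3) Let $0<p<1$, $t=1/x$ and $c=\sqrt{p/(1-p)}$. In \eqref{eq:rec}, follow the angle
$\psi$ of $(ca,b)$ in place of the angle $\varphi$ of $(a,b)$. The two stay in the same
quadrant, so they differ by at most $\pi/2$. The letter $0$ now runs
$\dot\psi=\cos^2\psi$ for time $ct$, and the letter $1$ runs $\dot\psi=\sin^2\psi$ for
time $t/c$. Along both flows $|\ddot\psi|\le1$. Given the past, the mean increment of
$\psi$ is therefore
\[
(1-p)ct\cos^2\psi+\frac{pt}c\sin^2\psi=t\sqrt{p(1-p)},
\]
with an error at most $\frac12t^2\bigl((1-p)c^2+p/c^2\bigr)=t^2/2$. By
\eqref{eq:kappa}, $|\pi\kappa_p(x)-t\sqrt{p(1-p)}|\le t^2/2$. This is trivial for
$p=0,1$, and we average over $P$. The last formula holds because $R$ has density
$\rho(\theta/2+y)+\rho(\theta/2-y)$ on $y>0$.
\end{proof}

Theorem~\ref{thm:exact} gives finer information near the edge of the gap. Put
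\[
\lambda_*=\frac{\sqrt2-1}2,\qquad
\lambda_q=\Lambda\Bigl(\frac1{2\cos(\pi/q)}\Bigr),
\]
so that $\lambda_q\downarrow\lambda_*$ as $q\to\infty$.

\begin{theorem}\label{thm:edge}
\begin{enumerate}
\item[\upshape(1)] For all $X$, $\theta$ and even $q\ge4$, with $d=d_q(W)$,
\[
\mu((\lambda_q,\infty))=\E\Bigl[\frac{W-d(1-d)}{1-2d}\Bigr].
\]
\item[\upshape(2)] If $\E W>0$, then
\[
\lim_{\varepsilon\downarrow0}\sqrt\varepsilon\,
\log\mu((\lambda_*,\lambda_*+\varepsilon])
=2^{-9/4}\pi\log(\operatorname{ess\,sup}W).
\]
\item[\upshape(3)] Two pairs $(X,\theta)$ have the same limit $\mu$ if and only if they
have the same value of $\Prob(X>\theta/2)$ and the same law of $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) is Theorem~\ref{thm:exact} averaged over $P$. Subtracting it from
$\mu((\lambda_*,\infty))=\E W$ gives, for $k\ge2$,
\[
\mu((\lambda_*,\lambda_{2k}])=\E\,e_k(W),\qquad
e_k(y)=\frac{d(1-d-2y)}{1-2d},\quad d=d_{2k}(y).
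\]
Since $d<1/(2k)$, we have $(1-d)^{2k-1}\ge\max(1/3,1-2kd)$. By \eqref{eq:d}, first
$y^k\le d\le3y^k$, and then $d=y^k+O(ky^{2k})$. Hence, uniformly in $k\ge2$ and
$y\in[0,1/4]$,
\begin{equation}\label{eq:ek}
e_k(y)=(1-2y)y^k+O(ky^{2k}).
\end{equation}
It follows that $(\E e_k(W))^{1/k}\to\operatorname{ess\,sup}W$. Also
$\lambda_{2k}-\lambda_*\sim\pi^2/(16\sqrt2\,k^2)$. Monotonicity in $\varepsilon$ now
gives (2).

For (3), note that $\mu(\{-1\})=\E P-\E W$ and $\mu(\{0\})=1-\E P-\E W$. Since
$\kappa_p=\kappa_{1-p}$, the stated data determine $\mu$. Conversely, the two atoms
determine $\E P$. Let $\zeta$ be the difference of the laws of $W$ in two models with
the same $\mu$, and suppose $\zeta\ne0$. As $\zeta$ has total mass zero, the largest
point $b$ of its support lies in $(0,1/4]$. From $\int e_k\,d\zeta=0$ and
\eqref{eq:ek} we get
\[
\int y^k(1-2y)\,\zeta(dy)=O(kb^{2k}).
\]
So the Laurent series of the Cauchy transform of $(1-2y)\zeta(dy)$ converges on
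$|z|>b^2$. Its coefficients are real, and Stieltjes inversion shows that $\zeta$
vanishes on $(b^2,\infty)$. This contradicts $b^2<b$.
\end{proof}

\section{Symmetric and exponential threshold models}

First let $X$ be continuous and symmetric about $\theta/2$. Then $P=1/2$ and $V=0$.
Theorem~\ref{thm:exact} is available for every $q\ge3$, and $d_3(1/4)=(3-\sqrt5)/4$.
Together with Theorem~\ref{thm:lln}, this gives the following.

\begin{corollary}
If $X$ is continuous and symmetric about $\theta/2$, then $\mu=\nu_{1/2}$. For every
$q\ge3$, the proportion of eigenvalues of $\mathcal G_n(X,\theta)$ above $\lambda_q$
tends a.s.\ to $(1-2d_q(1/4))/4$. In particular, the proportion above $(\sqrt5-1)/2$
tends a.s.\ to $(\sqrt5-1)/8$.
\end{corollary}

\noindent{\bfseries Remark}\enspace
In this case the three variances in Corollary~\ref{cor:mult} are $5/16$, $5/16$ and
$1/4$. Theorem 4(2) in the arXiv version of \cite{IKO} states $1/4$ for the first two.
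The representation used there, a sum of products of consecutive fair bits, also gives
$3/16+2\cdot1/16=5/16$.

\bigskip

Next let $X$ be exponential with mean one, and let $\theta>0$.

\begin{corollary}
For exponential weights with mean one and $\theta>0$, put
$a=e^{-\theta/2}(\arctan e^{\theta/2}-\pi/4)$. Then the continuous part of $\mu$ has
mass $2a$, and
\begin{gather*}
\mu(\{-1\})=e^{-\theta/2}-a,\qquad \mu(\{0\})=1-e^{-\theta/2}-a,\\
\mu((\lambda,\infty))\sim\frac{\theta e^{-\theta/2}}{2\pi\lambda}
\quad(\lambda\to\infty).
\end{gather*}
Moreover, $\sqrt n(F_n-F)$ has a Gaussian limit in the supremum norm.
\end{corollary}

\begin{proof}
On $(0,\theta/2)$ the variable $R$ has density $2e^{-\theta/2}\cosh y$, and there
$P=(1+e^{2R})^{-1}$ and $W=(2\cosh R)^{-2}$. For $R>\theta/2$ we have $P=1$.
Integration gives $\E W=a$ and $\E\sqrt W=\theta e^{-\theta/2}/2$, while
$\E P=e^{-\theta/2}$. The profile has two monotone pieces. Apply
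Theorems~\ref{thm:clt} and~\ref{thm:shape}.
\end{proof}

\end{document}
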